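# ADAPTIVE CONTROL OF FINITE MARKOV INTERVENTION MODELS WITH ARBITRARILY VARYING HOLDING COSTS

Claude

*Autonomous unpublished manuscript*

A system with $N$ communicating states rests until it is moved by instantaneous interventions, which have known positive costs and known transition laws. The holding costs are announced stage by stage and need not converge or follow any law. We construct a memoryless randomized policy whose expected cost is, up to an additive constant, at most $2N-1$ times that of a controller who knows all future holding costs. As a bound for all such models this factor is exact if the holding costs may react to the past, and of the right order if they are fixed in advance. For fixed sequences a deterministic policy achieves $O(N\log^2N)$, which improves the bound $O(N^2)$ of Borodin, Linial and Saks for unsymmetric task systems. The worst-case factor of non-stationary value iteration is of order $N^2$.

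## 1. INTRODUCTION

A controller often has to act on a parameter $\vartheta_n$ which is revised at every stage. In the method of estimation and control (cf. [13]) the $\vartheta_n$ are estimates tending to a true value. Hübner [10, 11] describes a whole family of such methods by one rule: apply the one-step optimality operator $\mathbf U^{\vartheta_n}$ to a suitable auxiliary function and use the optimizing decision. His main example is the non-stationary value iteration $u_n=\mathbf U^{\vartheta_n}u_{n-1}$ (cf. [8]). He proves in [11] that it is average optimal if the parameters converge and the limit operator is multi-step span-contracting.

We ask what can be guaranteed with neither convergence nor contraction. The standard of comparison is a controller who knows the whole parameter sequence. (The on-line theory of [7] compares with the best stationary policy and assumes mixing.) For general Markov decision processes the quotient of the two costs is unbounded already with two states, see Remark 1. We therefore consider *intervention models*, in which the state changes only through paid, instantaneous moves with random outcomes, and the parameter is the vector of holding costs. Imperfect repairs, restarts and unreliable changes of an operating mode are moves of this kind.

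The recursion of [11] shows where the difficulty lies. The function $\mathbf U^{\vartheta_n}\cdots\mathbf U^{\vartheta_1}0$ is the optimal cost for the parameters taken in *reverse* order. For convergent parameters this is harmless, but in general it costs a factor of order $N$ (Theorem 4). Our main result is that this loss is avoidable: the factor $2N-1$ can be attained in every finite communicating intervention model, whatever its transition probabilities (Theorem 1).

Models with deterministic moves are the task systems of Borodin, Linial and Saks [3]. They proved that the best factor for deterministic policies is $2N-1$ if the moving costs are symmetric. In that case non-stationary value iteration is essentially their work function algorithm. For unsymmetric costs they obtained $O(N^2)$, and we know of no later improvement. Theorem 2 gives $O(N\log^2N)$, while $N$ is a lower bound.

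Among randomized policies, the factor $O(\log^2N)$ is attainable for symmetric costs and fixed sequences [4]. Closest to our method are Coppersmith, Doyle, Raghavan and Snir [5], who reached $2N-1$ for symmetric costs by a reversible random walk, and Tetali [14], who carried this over to unsymmetric costs that are essentially the hitting times of a Markov chain. We use their hitting-time approach and Tetali's inequality. The new step is a fixed point argument which provides a suitable chain for arbitrary costs and for random moves. For random moves we know of no earlier bound in terms of $N$ alone.

Section 2 contains the model and the results. The remaining sections contain the proofs.

## 2. NOTATIONS AND ASSUMPTIONS

The state space $I$ has $N\ge2$ elements. For each $i\in I$ there is a finite set $Z(i)$ of *moves*, and $Z$ is the disjoint union of these sets. A move $z$ starts in $i_z$, costs $d(z)$, and leads to $j$ with probability $p_z(j)$. These data are fixed and known. We write $p_zu:=\sum_jp_z(j)u(j)$, $\operatorname{sp}u:=\max u-\min u$, $\|u\|:=\max|u|$, and $1_j$ for the indicator function of $j$.

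The parameter space is $\Theta:=[0,\infty)^I$. Stage $n\ge1$ begins in state $i_{n-1}$ with the announcement of $\vartheta_n\in\Theta$. The controller then executes a *plan*: he makes moves (possibly none), observing each outcome, until he stops in a state $i_n$. There he pays the holding cost $\vartheta_n(i_n)$. A plan may be randomized and history-dependent, but its expected number of moves must be finite.

For a plan $a$ started in $i$ let $d(i,a)$ be the expected moving cost and $p_{ij}(a)$ the probability of stopping in $j$. With plans as decisions, the operators of [11] (written for costs) are

$$\mathbf L^\vartheta u(i,a):=d(i,a)+\sum_jp_{ij}(a)\,[\vartheta(j)+u(j)],\qquad \mathbf U^\vartheta u(i):=\inf_a\mathbf L^\vartheta u(i,a).$$

Throughout we assume

**(P)** (Positivity): $d(z)>0$ for all $z\in Z$.

**(CO)** (Communication): From every state, every other state can be reached with positive probability by a sequence of moves.

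Hence there is $\Delta<\infty$ such that each state can be reached almost surely from each other state at expected cost at most $\Delta$. Task systems are the special case

**(D)** (Deterministic moves): Each $p_z$ is concentrated on one state.

We call $u:I\to\mathbb R$ *stable* if $u(i_z)\le d(z)+p_zu$ for all $z\in Z$.

**Lemma 1** (cf. [2]).

(a) The infimum in $\mathbf U^\vartheta u$ is attained by a non-randomized plan, and $\mathbf U^\vartheta u$ is stable.

(b) If $u$ is stable, then $u(i)\le d(i,a)+\sum_jp_{ij}(a)u(j)$ for every plan $a$. In particular $\operatorname{sp}u\le\Delta$ and $u\le\mathbf U^\vartheta u\le u+\vartheta$.

*Proof.* (a) This is a finite stochastic shortest path problem in which stopping is always possible and never stopping has infinite cost. Such a problem has an optimal stationary non-randomized solution [2]. Stability holds because a move followed by a plan is a plan.

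(b) The accumulated moving cost plus the value of $u$ at the current state is a submartingale with bounded increments, so optional stopping applies. The last inequality is obtained by stopping at once. □

Thus $\mathbf U^0$ fixes every stable function, and no power of it is span-contracting.

A *policy* selects the plan at stage $n$ from $\vartheta_1,\dots,\vartheta_n$ and its own history. It is *deterministic* if it uses no lotteries. Let $C_n$ be its expected cost in the first $n$ stages. If the sequence is known in advance, the least expected cost is $V_n(i_0)$, where

$$V_n:=\mathbf U^{\vartheta_1}\cdots\mathbf U^{\vartheta_n}0 .$$

Since estimates depend on the history, we also admit parameters that react to the past. The comparison is then with a *rival* who operates a second copy of the system. At each stage $\vartheta_n$ is chosen first, then the rival executes a plan, and then the controller does. The parameter and the rival's plan may depend on the entire past of both copies and on any prior agreement. Outcomes of moves and of the controller's lotteries are always drawn afresh. Let $C_n'$ be the rival's expected cost.

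**Definition.** A policy has *ratio* $\gamma$ if there is a constant $b$ such that $C_n\le\gamma V_n(i_0)+b$ for all $n$, $i_0$ and all fixed sequences in $\Theta$. It has *strong ratio* $\gamma$ if there is a constant $b$ such that $C_n\le\gamma C_n'+b$ for all $n$, $i_0$, all reacting parameters and all rivals.

The constant $b$ may depend on the model. Strong ratio $\gamma$ implies ratio $\gamma$, because a fixed sequence may be disclosed to the rival.

A *flow* is a vector $x\in[0,\infty)^Z$ with

$$x(j):=\sum_{z\in Z(j)}x_z=\sum_{z\in Z}x_z\,p_z(j),\qquad j\in I .$$

For a flow $x$ and $\vartheta\in\Theta$ let $a^x(\vartheta)$ be the plan that repeats the following lottery. In the current state $i$,

$$\text{stop with probability }\frac1{1+\vartheta(i)x(i)},\qquad\text{make the move }z\in Z(i)\text{ with probability }\frac{\vartheta(i)x_z}{1+\vartheta(i)x(i)} .$$

The policy $\pi^x$ uses $a^x(\vartheta_n)$ at stage $n$. It has no memory and looks only at the holding costs of the states it visits. The main result is:

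**Theorem 1.** Assume (P) and (CO). There is a flow $x$ such that $\pi^x$ has strong ratio $2N-1$. A flow giving strong ratio $3N-2$ can be found by maximizing a concave function over a polytope.

For estimated parameters this yields a bound in which the estimation errors are multiplied by $2N$, and not by a constant depending on contraction rates.

**Corollary.** Let $\vartheta_1^*,\vartheta_2^*,\dots\in\Theta$ be a fixed sequence of true holding costs. Let the first policy of Theorem 1 be run with estimates $\vartheta_n\in\Theta$ depending on the past. Its true expected cost is at most

$$(2N-1)V_n^*(i_0)+2N\sum_{m=1}^n\mathsf E\|\vartheta_m-\vartheta_m^*\|+b,$$

where $V_n^*$ belongs to the true sequence. If $\vartheta_n^*=\vartheta$ for all $n$ and $\mathsf E\|\vartheta_n-\vartheta\|\to0$, then the policy run with $\vartheta_n-\min\vartheta_n$ is average cost optimal.

The next result gives a deterministic policy of the form considered in [10, 11], with a different auxiliary sequence.

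**Theorem 2.** There is an absolute constant $c$ with the following property. Under (P) and (CO) there are functions $v_n:I\to\mathbb R$, depending only on $i_0,\vartheta_1,\dots,\vartheta_n$, such that the deterministic policy which uses a minimizer of $\mathbf L^{\vartheta_n}v_n$ at stage $n$ has ratio $cN\log^2N$.

**Theorem 3** (for (b) cf. [3, 5, 12]). Assume (P) and (CO).

(a) No policy has a strong ratio below $N$. Under (D) no deterministic policy has a ratio below $N$.

(b) If the moves are the deterministic transitions between all pairs of distinct states, each of cost 1, then no policy has a strong ratio below $2N-1$.

(c) For every even $N\ge4$ there is a model with (D) in which no policy, randomized or not, has a ratio below $N/4$.

Finally let $u_0:=0$ and $u_n:=\mathbf U^{\vartheta_n}u_{n-1}$. A *value iteration policy* is a deterministic policy using a minimizer of $\mathbf L^{\vartheta_n}u_{n-1}$ at stage $n$.

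**Theorem 4.** Assume (P) and (CO).

(a) Every value iteration policy satisfies $C_n\le(2N-1)\max u_n$ for fixed sequences, and has ratio $(2N-1)^2$.

(b) For every even $N\ge6$ there is a model with (D) in which no value iteration policy has a ratio below $N^2/16$.

## 3. PROOF OF THEOREM 1

We begin with some notation and four lemmas. For $h:I\times I\to\mathbb R$ put $\hat h(z):=\sum_jp_z(j)h(i_z,j)$, and let $\langle\cdot,\cdot\rangle$ be the scalar product of $\mathbb R^Z$. A flow $x$ defines the generator

$$Gv(i):=\sum_{z\in Z(i)}x_z\,[p_zv-v(i)]$$

of a continuous-time Markov chain. The flow equations say that

$$\sum_iGv(i)=0\quad\text{for all }v.\tag{1}$$

Applying (1) to $v^2$ we obtain

$$Q^x(v):=\tfrac12\sum_zx_z\sum_jp_z(j)\,[v(j)-v(i_z)]^2=-\sum_iv(i)\,Gv(i).\tag{2}$$

We regard $Q^x$ as a quadratic form on the $(N-1)$-dimensional space of functions modulo constants.

Call $x$ *irreducible* if its chain is irreducible. In this case $Q^x$ is positive definite. Otherwise it is not, since by (2) it vanishes on the indicator of a closed set.

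For irreducible $x$ let $t(i,j)=t^x(i,j)$ be the mean hitting time of $j$ from $i$, divided by $N$, with $t(j,j)=0$. It satisfies the triangle inequality, so

$$\varrho(i,j):=t(i,j)+t(j,i)$$

is a metric. Moreover

$$G\,t(\cdot,j)=1_j-1/N .\tag{3}$$

Outside $j$ this is the usual equation for hitting times, and at $j$ it follows from (1). Finally choose a $Q^x$-orthonormal basis $f_1,\dots,f_{N-1}$ and put

$$R(i,j):=\sum_k[f_k(i)-f_k(j)]^2 .$$

**Lemma 2** (cf. [14], also [6, 9]). For every irreducible flow $x$ we have $\varrho\le R$ and $\langle x,\hat t\rangle\le N-1$.

*Proof.* Let $i\ne j$ and $f:=t(\cdot,j)-t(\cdot,i)$. By (3), $Gf=1_j-1_i$, and so (2) gives

$$Q^x(f)=f(i)-f(j)=\varrho(i,j).$$

Expanding $f$ in the basis and using the Cauchy–Schwarz inequality, we get

$$\varrho(i,j)^2=[f(i)-f(j)]^2\le Q^x(f)\,R(i,j)=\varrho(i,j)\,R(i,j).$$

Thus $\varrho\le R$, and consequently

$$\langle x,\hat\varrho\rangle\le\langle x,\hat R\rangle=2\sum_kQ^x(f_k)=2(N-1).$$

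By (3) the reversed hitting times contribute to the left side exactly

$$\sum_zx_z\sum_jp_z(j)\,t(j,i_z)=\sum_i\big(G\,t(\cdot,i)\big)(i)=N-1 .$$

Subtraction gives the assertion. □

Let $X$ be the set of flows with $\langle x,d\rangle=N-1$. By (P) it is a compact polytope, and every non-zero flow is a multiple of one of its points. It contains a strictly positive flow $e$. Indeed, choosing moves uniformly at random gives an irreducible chain by (CO), and its stationary move frequencies form a positive flow.

The next lemma is the central step. One may read $\langle y,\hat t^x\rangle$ as the time by which a rival who moves with frequencies $y$ gets ahead of the chain $x$. We look for a chain that is itself a best way of escaping from it. Lemma 2 then bounds every other way of escaping.

**Lemma 3.**

(a) There is an irreducible $x\in X$ with $\langle y,\hat t^x\rangle\le\langle y,d\rangle$ for all flows $y$.

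(b) Every maximizer $x$ of the concave function $\log\det Q^x$ on $X$ is irreducible and satisfies $\langle y,\hat\varrho^x\rangle\le2\langle y,d\rangle$ for all flows $y$.

*Proof.* It suffices to consider $y\in X$.

(a) For $0<\varepsilon\le\frac12$ let $X_\varepsilon:=(1-\varepsilon)X+\varepsilon e$. All its points are irreducible, and $x\mapsto\hat t^x$ is continuous on it. Map $x\in X_\varepsilon$ to the Euclidean projection of $x+\hat t^x$ onto $X_\varepsilon$. By Brouwer's theorem this map has a fixed point $x_\varepsilon$. Writing $t_\varepsilon:=t^{x_\varepsilon}$, we have

$$\langle y'-x_\varepsilon,\hat t_\varepsilon\rangle\le0\quad\text{for all }y'\in X_\varepsilon .$$

Insert $y'=(1-\varepsilon)y+\varepsilon e$. Since $\hat t_\varepsilon\ge0$, Lemma 2 yields

$$(1-\varepsilon)\langle y,\hat t_\varepsilon\rangle\le\langle x_\varepsilon,\hat t_\varepsilon\rangle\le N-1,\qquad y\in X.\tag{4}$$

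For $y=e$ this shows that $t_\varepsilon(i_z,j)$ is bounded uniformly in $\varepsilon$ whenever $p_z(j)>0$. By (CO) and the triangle inequality all values of $t_\varepsilon$ are uniformly bounded. Hence along some sequence $\varepsilon\to0$ we have $x_\varepsilon\to x\in X$ and $t_\varepsilon\to t$, and the limits satisfy (3).

Suppose the chain $x$ had a non-empty closed set missing some state $j$. At a point minimizing $t(\cdot,j)$ on this set we would have $G\,t(\cdot,j)\ge0$, contrary to (3). So $x$ is irreducible, and $t=t^x$ by continuity. Passing to the limit in (4) proves (a).

(b) Since $\det Q^e>0$, a maximizer $x$ is irreducible. The form $Q^y$ is linear in $y$. The derivative of $\log\det Q^{x+s(y-x)}$ at $s=0$, computed in the basis $(f_k)$, is therefore

$$\sum_kQ^y(f_k)-(N-1),$$

and it cannot be positive. With Lemma 2 we obtain

$$\langle y,\hat\varrho\rangle\le\langle y,\hat R\rangle=2\sum_kQ^y(f_k)\le2(N-1).\qquad\square$$

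For symmetric task systems a determinant maximization of this kind is used in [5].

**Lemma 4.** Let $h$ satisfy the triangle inequality, and let $\langle y,\hat h\rangle\le\langle y,d\rangle$ for all flows $y$. Then there is $\psi:I\to\mathbb R$ such that $-h(i,\cdot)-\psi$ is stable for every $i\in I$.

*Proof.* The flows are the non-negative solutions of $\sum_zy_z(p_z-1_{i_z})=0$. By Farkas' lemma there is $\psi$ with

$$\hat h(z)+p_z\psi-\psi(i_z)\le d(z),\qquad z\in Z.$$

The triangle inequality gives $p_zh(i,\cdot)-h(i,i_z)\le\hat h(z)$. Combining the two inequalities proves the assertion. □

**Lemma 5** (One stage). Let $x$ be an irreducible flow and $\gamma:=N+\langle x,d\rangle$. There is $g:I\to\mathbb R$ such that the functions $w_j:=\gamma\,t(\cdot,j)+g$ satisfy

$$\mathbf L^\vartheta w_j\big(i,a^x(\vartheta)\big)\le w_j(i)+\gamma\,\vartheta(j),\qquad i,j\in I,\ \vartheta\in\Theta .$$

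*Proof.* Put $r(i):=1+\sum_{z\in Z(i)}x_zd(z)$, so that $\sum_ir(i)=\gamma$. Let $g:=-\sum_lr(l)\,t(\cdot,l)$. By (3) we have $Gg=-r+\gamma/N$, and therefore

$$r+Gw_j=\gamma1_j .\tag{5}$$

Let $v(i):=\mathbf L^\vartheta w_j(i,a^x(\vartheta))$. Conditioning on the first lottery gives

$$[1+\vartheta(i)x(i)]\,v(i)=\vartheta(i)+w_j(i)+\vartheta(i)\sum_{z\in Z(i)}x_z\,[d(z)+p_zv].$$

This says $v=w_j+\vartheta\cdot(r+Gv)$, with pointwise multiplication. By (5) the difference $f:=v-w_j$ satisfies

$$f=\vartheta\cdot(\gamma1_j+Gf).$$

At a maximum point of $f$ we have $Gf\le0$. Hence $\max f\le\gamma\vartheta(j)$. □

*Proof of Theorem 1.* Let $x$ be any irreducible flow with

$$\langle y,\hat t^x\rangle\le\langle y,d\rangle\quad\text{for all flows }y.\tag{6}$$

We show that $\pi^x$ has strong ratio $\gamma=N+\langle x,d\rangle$. Take $\psi$ from Lemma 4 with $h=t$, and put

$$W(i,j):=w_j(i)+\gamma\psi(j)=\gamma\,[t(i,j)+\psi(j)]+g(i).$$

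Let $j_n$ be the rival's state after stage $n$, let $d_n'$ be his moving cost at this stage, and let $c_n$ be the controller's total cost at this stage. For the rival's plan, Lemmas 4 and 1(b) give

$$\mathsf E\,W(i_{n-1},j_n)\le\mathsf E\,W(i_{n-1},j_{n-1})+\gamma\,\mathsf E\,d_n' .$$

Now condition on everything up to the end of the rival's plan. Lemma 5 with $j=j_n$ gives

$$\mathsf E\,[c_n+W(i_n,j_n)]\le\mathsf E\,W(i_{n-1},j_n)+\gamma\,\mathsf E\,\vartheta_n(j_n).$$

Adding these inequalities over the stages, we obtain $C_n\le\gamma C_n'+\operatorname{sp}W$.

The flow of Lemma 3(a) satisfies (6) and has $\gamma=2N-1$. If $x$ is the flow of Lemma 3(b), then $t^{2x}=t^x/2\le\varrho^x/2$. So $2x$ satisfies (6), and it has $\gamma=3N-2$. □

*Proof of the Corollary.* Let the rival act optimally for the true sequence, and apply Theorem 1 to the estimated costs. For the controller and for the rival, true and estimated expected costs differ by at most $\sum_m\mathsf E\|\vartheta_m-\vartheta_m^*\|$. This gives the bound.

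For the last assertion apply it to the true parameter $\vartheta-\min\vartheta$, for which $V_n^*\le\Delta$. The expected cost under $\vartheta$ is then $n\min\vartheta+o(n)$, and no policy pays less than $n\min\vartheta$. □

## 4. PROOF OF THEOREM 2

We remove the lotteries by letting the controller follow a simulated rival, an idea taken from [1]. By Theorem 3(c), a simulated rival in the original model could itself lose a factor of order $N$. Lemma 3(b) lets us place him in a symmetric model instead, where the following result is available.

**Lemma 6** (Bubeck, Cohen, Lee and Lee [4]). There is an absolute constant $c_0$ with the following property. For every metric $\varrho$ on $N\ge2$ points there are a constant $b_0$ and a randomized rule which chooses states $\xi_0=i_0,\xi_1,\xi_2,\dots$, using only $\vartheta_1,\dots,\vartheta_n$ and its own lotteries for $\xi_n$, such that for every fixed sequence in $\Theta$

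$$\mathsf E\sum_{m=1}^n[\varrho(\xi_{m-1},\xi_m)+\vartheta_m(\xi_m)]\le c_0\log^2N\cdot S_n+b_0 .$$

Here $S_n$ is the minimum of the sum on the left over all paths starting in $i_0$.

*Proof of Theorem 2.* Take $x$ and $\varrho$ from Lemma 3(b). Take $w_j$ from Lemma 5, so that $\gamma=2N-1$, and $(\xi_n)$ from Lemma 6. Define

$$v_n:=\sum_j\mathsf P(\xi_n=j)\,w_j .$$

This is a non-random function determined by $i_0,\vartheta_1,\dots,\vartheta_n$, and the $v_n$ are uniformly bounded.

The plan in Lemma 5 does not depend on $j$, and $\mathbf L^\vartheta$ is affine. Hence

$$\mathbf U^{\vartheta_n}v_n\le v_n+\gamma\,\mathsf E\,\vartheta_n(\xi_n).$$

The triangle inequality gives $w_l-w_j\le\gamma\,t(j,l)\le\gamma\,\varrho(j,l)$, and so

$$v_n\le v_{n-1}+\gamma\,\mathsf E\,\varrho(\xi_{n-1},\xi_n).$$

The policy uses a non-randomized minimizer of $\mathbf L^{\vartheta_n}v_n$, which exists by Lemma 1(a). Its stage cost $c_n$ therefore satisfies

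$$\mathsf E\,[c_n+v_n(i_n)]\le\mathsf E\,v_{n-1}(i_{n-1})+\gamma\,\mathsf E\,[\varrho(\xi_{n-1},\xi_n)+\vartheta_n(\xi_n)].$$

Summation and Lemma 6 yield, with a constant $b_1$,

$$C_n\le\gamma c_0\log^2N\cdot S_n+b_1 .\tag{7}$$

It remains to compare $S_n$ with $V_n(i_0)$. By Lemma 3(b), Lemma 4 applies to $h=\varrho/2$ and provides a function $\psi$. Let $j_0=i_0,j_1,\dots,j_n$ be the states and $d_m'$ the moving costs of a controller attaining $V_n(i_0)$. Lemma 1(b), applied to the stable function $-h(j_{m-1},\cdot)-\psi$, gives

$$\mathsf E\,\big[\tfrac12\varrho(j_{m-1},j_m)+\psi(j_m)-\psi(j_{m-1})\big]\le\mathsf E\,d_m' .$$

Every realization of $(j_m)$ is admitted in the minimum defining $S_n$. Consequently $S_n\le2V_n(i_0)+2\operatorname{sp}\psi$. Together with (7) this proves the theorem with $c=4c_0$. □

## 5. PROOFS OF THEOREMS 3 AND 4

*Proof of Theorem 3.* In (a) and (b) we average over several rivals, as in [12]. The reacting parameter is $\vartheta_n:=\varepsilon1_{i_{n-1}}$ with $0<\varepsilon\le\min d$. The controller then pays at least $\varepsilon$ at every stage.

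(a) Take $N$ rivals, who go to the $N$ different states at the first stage and stay there. Their expected costs add up to at most $n\varepsilon+N\Delta$. Strong ratio $\gamma$ thus implies

$$Nn\varepsilon\le\gamma(n\varepsilon+N\Delta)+Nb\quad\text{for all }n,$$

whence $\gamma\ge N$. If the moves and the policy are deterministic, then $(\vartheta_n)$ is a fixed sequence and each rival pays at least $V_n(i_0)$. So the same bound holds for the ratio.

(b) Take $2N-1$ rivals. We arrange that after their plans at stage $n$ one of them is in $i_{n-1}$ and two are in every other state. Setting this up costs at most $2N$. Whenever $i_n\ne i_{n-1}$, one rival restores the arrangement at the next stage by moving from $i_n$ to $i_{n-1}$.

If the controller changes his state in $k$ of the first $n$ stages, he pays at least $(n-k)\varepsilon+k$. The rivals together pay at most $2N+n\varepsilon+k$. Strong ratio $\gamma$ therefore implies

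$$(2N-1)C_n\le\gamma\,[2N+(1+\varepsilon)C_n]+(2N-1)b .$$

Here $C_n$ is finite and tends to infinity. Letting $n\to\infty$ and then $\varepsilon\to0$ gives $\gamma\ge2N-1$.

(c) Let $N=2m$. Arrange the states in $m$ cyclically ordered layers of two states each. From each state there is a move of cost 1 to either state of the next layer. Start in layer 0.

Round $k$ consists of two stages. In the first, the holding cost is 0 on layer $k$ (mod $m$). In the second, it is 0 at one state of this layer, selected by a fair coin. All other holding costs are $m$. With advance knowledge each round costs 1.

A policy that stops outside layer $k$ in the first stage pays at least $m$. Otherwise it is in the wrong state with probability $\frac12$, and must then pay a holding cost $m$ or make at least $m$ moves. So its expected cost per round is at least $m/2$. Averaging the defining inequality of the ratio over the coin tosses gives $\gamma\ge m/2=N/4$. □

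*Proof of Theorem 4.* (a) We adapt the accounting known from the work function algorithm (cf. [3]). By Lemma 1 all $u_m$ are stable and $\delta_m:=u_m-u_{m-1}\ge0$. The expected cost at stage $m$ is

$$\mathsf E\,[u_m(i_{m-1})-u_{m-1}(i_m)]=\mathsf E\,[\delta_m(i_{m-1})+\delta_m(i_m)+u_{m-1}(i_{m-1})-u_m(i_m)].$$

Each of the first two terms on the right is at most $\sum_i\delta_m(i)$. Summation gives

$$C_n\le\mathsf E\Big[2\sum_iu_n(i)-u_n(i_n)\Big]\le(2N-1)\max u_n .\tag{8}$$

Now apply (8), from an arbitrary starting state, to the reversed sequence $\vartheta_n,\dots,\vartheta_1$. Its optimal cost is $u_n$, and its value iteration ends with $V_n$. Hence

$$\max u_n\le(2N-1)\max V_n\le(2N-1)\,[V_n(i_0)+\Delta].$$

Inserting this in (8) proves (a).

(b) Let $N=2m$ with $m\ge3$. There are $m$ *ring states* $0,\dots,m-1$, with moves $l\to l+1$ (mod $m$) of cost 1. There are also $m$ *side states*, each joined to every other state in both directions by moves of cost $m$. Let $D(i,j)$ be the least cost of going from $i$ to $j$. Then

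$$u_n(i)=\min_j\,[D(i,j)+\vartheta_n(j)+u_{n-1}(j)],$$

and the policy stops in a minimizing state $j$. We call the bracket the *score* of $j$. By Lemma 1(b), $u_n(i)=u_{n-1}(i)$ whenever $\vartheta_n(i)=0$.

The policy and the moves are deterministic, so the following construction defines a fixed sequence. Start in ring state 0 and put a pointer there. We proceed in rounds of two parts. Let $M$ be the least value of $u$ on the side states at the beginning of a round. By stability $u\ge M-m$ everywhere.

*The first part* has four stages. Before each of them the pointer $s$ advances by one. The holding cost is 0 at $s$ and on the side states, and $3m$ on the other ring states. The side values do not change. From any state the best side state has score at most $M+m$, while ring states other than $s$ have score at least $M+2m$. Hence the policy stops in $s$ or in a side state, and on the ring

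$$u_n(l)=\min\{D(l,s)+u_{n-1}(s),\ M+m\}.$$

We have $D(s+1,s)=m-1$ and $M-m+3(m-1)\ge M+m$. So after three stages the value at the next pointer position equals $M+m$. The controller is not in that position, and therefore its score at the fourth stage exceeds $M+m$. Thus he ends the first part in a side state, and all ring values then equal $M+m$.

*In the second part* we put $\vartheta_n:=1_{i_{n-1}}$ as long as $i_{n-1}$ is a side state. Each such stage costs the controller at least 1. It raises the sum of the side values by at most 1 and leaves the ring values unchanged. This part must end by (a), since resting at the pointer costs nothing.

When the controller returns to the ring, he accepts the score $M+2m$. The score of a side state $j$ is at most $m+u_{n-1}(j)$. Hence all side values are at least $M+m$ at the end of the round.

After $k$ rounds the side values therefore add up to at least $km^2$. They grow only during second parts, so the controller has paid at least $km^2$. Following the pointer costs $4k$. Letting $k\to\infty$ shows that every ratio is at least $m^2/4=N^2/16$. □

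**Remark 1.** Some restriction on the model is needed. Suppose that at most one move is allowed per stage and that it takes effect only after the holding cost has been paid. Take two states with moves of cost $\varepsilon$ between them, and let $\vartheta_n$ be the indicator of a state chosen by a fair coin. Every policy pays at least $\frac12$ per stage on average, while advance knowledge reduces this to at most $\varepsilon$. So no bound in terms of $N$ exists.

If however all holding costs are at most $\min d/(N-1)$, the ratio $2N-1$ is attainable in this delayed model as well. Take $x$ from Lemma 3(a), and in state $i$ make the move $z\in Z(i)$ with probability $\vartheta_n(i)x_z$. These probabilities add up to at most 1. By (5), the expected stage cost plus the expected change of $w_j$ equals $\gamma\vartheta_n(i)1_j(i)\le\gamma\vartheta_n(j)$. Use this with $j=j_{n-1}$, and afterwards account for the rival's move as in the proof of Theorem 1.

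**Remark 2.** Two gaps remain for fixed sequences. The worst-case ratio of randomized policies is determined only up to a constant factor. For deterministic policies in task systems our bounds are $2N-1$ and $O(N\log^2N)$, and we do not know whether the logarithms can be removed.
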